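\documentclass[12pt]{article}
\usepackage[top=1.1in,bottom=1.2in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,tabularx,float,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pieta}{\pi_\eta}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\sG}{\mathsf G}
\newcommand{\negl}{\mathfrak n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{How Late Can Taming Start?\\
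Blow-Up Rates and a Sharp Threshold for Localized SGLD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localized taming modifies stochastic gradient Langevin dynamics (SGLD) only beyond a threshold. We determine how rarely a stable scheme can intervene, and when a late threshold destroys the invariant law. For a drift of growth order $r+1$, untamed SGLD with stepsize $\eta$ blows up in unit time with probability $\exp(-\Theta(\eta^{-\gamma}))$. The exponent depends on the geometry of the mini-batches. For quartic objectives it is $2$ if every batch is confining, $1$ if some batch has a flat direction, and $2/3$ if batches can reverse the drift. Every scheme with bounded stationary first moment must intervene at this rate, and a local envelope attains it. When the leading part of the oracle is radial and confining, we identify the constant $I$ in the blow-up rate and prove a sharp phase transition for the local hard envelope. Suppose that the threshold satisfies $\eta^\gamma\log S_\eta\to s$, and put $\chi=1+3/(2r+2)$. The invariant law converges to the Gibbs law if $s<I/\chi$, and all its mass escapes to infinity if $s>I/\chi$. The moment of order $q$ has its own transition at $I/(q+\chi)$.

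\medskip
\noindent\textbf{AMS subject classification:} Primary 65C30; Secondary 60F10, 60J22, 65C05.

\noindent\textbf{Key Words:} Localized taming; stochastic gradient Langevin dynamics; numerical blow-up; invariant measure; phase transition.
\end{abstract}

\section{Introduction}

A localized taming rule runs plain SGLD until a growth indicator passes a threshold, and damps the update only after that. A higher threshold leaves more steps unchanged, so it is tempting to raise it as far as possible. The invariant law puts a limit on this, and we locate that limit.

The target is the Gibbs law $\pi(\dd x)\propto e^{-\beta F(x)}\dd x$ on $\R^d$, where $\nabla F$ grows like $\|x\|^{r+1}$. Let $g_U$ be an unbiased estimator of $\nabla F$. We study the recursion
\begin{equation}\label{eq:chain}
X_{n+1}=X_n-\frac{\eta\, g_{U_{n+1}}(X_n)}{1+\eta^\alpha(\|X_n\|^{r+1}-S)_+}+\sqrt{2\eta/\beta}\,\xi_{n+1},
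\qquad 0<\alpha<\tfrac12 .
\end{equation}
This is the local hard envelope of Zhou and Chen \cite{ZC}, with an indicator of gradient size as in their experiments. They prove Lyapunov stability for thresholds of order $\eta^{-\alpha}$ and indicators of order $\|x\|^r$, and they ask how a scheme divides its error between the typical region and the tail. Their radial stress test shows that the tail can dominate. With a late threshold, the hard rule has risk errors as large as $10^{12}$.

Two rare events compete. The untamed chain occasionally leaves its stability region, whose radius is of order $\eta^{-1/r}$. A late envelope catches it and walks it slowly back to the threshold. There an untamed step throws it out again. This spurious cycle ends when the chain lands in a thin window where the partly damped step cancels the position. The invariant law is decided by the rates of entering and leaving the cycle. We compute both.

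\begin{itemize}
\item We find the blow-up rate of untamed SGLD in every dimension (Theorem~\ref{thm:exponent}). Mini-batching changes the power of $\eta$ in the exponent, as shown in Table~\ref{tab:types}. Theorem~\ref{thm:constant} gives the exact constant $I$ for reversing oracles and for two classes of confining oracles.

\item We show that this rate is the smallest possible activation frequency of a stable scheme, and that \eqref{eq:chain} attains it (Theorem~\ref{thm:optimal}). Activation radii up to a small multiple of $\eta^{-1/r}$ are always safe. Without further structure this order cannot be improved (Proposition~\ref{prop:transverse}).

\item For oracles with a radial leading part, we show that \eqref{eq:chain} tolerates thresholds of stretched-exponential size and then fails. In the confining case we find the exact transition for the invariant law and for each moment (Theorem~\ref{thm:main}). The lower-order part of $F$ may be non-radial and nonconvex.
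\end{itemize}

For example, take exact gradients of $F(x)=\|x\|^4/4$ plus a cubic polynomial, and let $\eta^2\log S_\eta\to s>0$. The chain is ergodic for every $\eta$. Its invariant law converges to $\pi$ if $s<2I/3$, and leaves every compact set if $s>2I/3$.

\begin{table}[H]
\centering\small
\begin{tabularx}{\textwidth}{lXcc}
\toprule
Oracle type & A route to blow-up of optimal order & $\gamma$ & Quartic case\\
\midrule
Confining & A few very large Gaussian increments & $(r+2)/r$ & $2$\\
Flat & A long run of one batch, along a direction it does not see & $(r+2)/(2r)$ & $1$\\
Reversing & A long run of batches that push outward & $(r+2)/(2r+2)$ & $2/3$\\
\bottomrule
\end{tabularx}
\caption{Blow-up in unit time has probability $\exp(-\Theta(\eta^{-\gamma}))$.}
\label{tab:types}
\end{table}

\paragraph{Relation to earlier work.}
Instability of the Euler chain for superlinear drifts is classical \cite{RT,MSH}. Hutzenthaler, Jentzen and Kloeden \cite{HJK11} proved divergence of moments by exhibiting an event of stretched-exponentially small probability on which the iterates grow doubly exponentially. Theorems~\ref{thm:exponent} and~\ref{thm:constant} give matching bounds for blow-up, and the last stage of our lower bound is their mechanism. Rare exploding paths can also be discarded \cite{MT}; see also \cite{J}.

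Tamed schemes \cite{HJK12,BDMS,LLRS}, truncated and projected schemes \cite{Mao,BIK,LMY}, and recent localized schemes \cite{ZC,ZC2,ZC3,JM,CCHT} come with sufficient conditions for stability and accuracy. In particular, a modification made far from the bulk can have exponentially small bias \cite{CCHT}. We know of no earlier sharp upper limit on the threshold for stationary consistency, and of no earlier derivation of the two mini-batch exponents.

The constants $I$ are Freidlin--Wentzell quasipotentials \cite{FW}, in the forms developed for perturbed maps \cite{Kifer} and for stochastic recursions \cite{AR}; see \cite{AIMM} for stochastic gradient descent. Our proofs use the standard subsolution and change-of-measure methods of that theory at two different spatial scales. Spurious orbits of explicit methods are treated in \cite{SH}, and heavy tails caused by mini-batching in \cite{GSZ}. The flat mechanism resembles diffusion with resetting \cite{EM}. Near the threshold, the radial update is close to a branch of Boole's map $y\mapsto y-1/y$ \cite{AW}.

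\paragraph{Organization.}
Section~\ref{sec:model} gives the assumptions and three stationary estimates. Section~\ref{sec:blowup} computes the blow-up rates, and Section~\ref{sec:safe} derives the optimal activation frequency. Section~\ref{sec:layer} analyzes the return through the threshold. Section~\ref{sec:main} proves the phase transition. Section~\ref{sec:discussion} revisits the stress test and lists what remains open.

\section{Model, Assumptions, and Stationary Estimates}\label{sec:model}

Constants $c,C>0$ may depend on $d,\beta,\alpha$, the oracle and other fixed parameters, but not on $\eta$ or $S$. The stepsize is always sufficiently small.

\subsection{The oracle and its three types}

\begin{assumption}[Superlinear dissipative oracle]\label{ass:oracle}
Let $r\ge2$. The index $U$ takes finitely many values $j$, with probabilities $p_j>0$. The fields $g_j$ are locally Lipschitz, and $\sum_jp_jg_j=\nabla F$. There are locally Lipschitz fields $G_j$, positively homogeneous of degree $r+1$, such that
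\[
\|g_j(x)-G_j(x)\|\le C(1+\|x\|^r),\qquad
\sum_jp_j\langle e,G_j(e)\rangle>0\quad\text{for }\|e\|=1 .
\]
\end{assumption}

This assumption is in force throughout. An index $j$ may label a whole mini-batch.

\begin{definition}[Oracle types]\label{def:types}
The oracle is
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \emph{confining} if $\langle e,G_j(e)\rangle>0$ for all $j$ and all unit vectors $e$;
\item \emph{flat} if $\langle x,g_j(x)\rangle\ge c\|g_j(x)\|^2/(1+\|x\|^r)-C(1+\|x\|)$ for all $j$ and $x$, and some batch $j_0$ satisfies $\|g_{j_0}(x)\|\le C(1+\|x\|^{r/2})$ within distance one of some ray from the origin;
\item \emph{reversing} if $\min_j\langle e,G_j(e)\rangle<0$ for every unit vector $e$.
\end{enumerate}
In each case $\gamma$ is the exponent in Table~\ref{tab:types}, and $\eps=\eta^\gamma$. The oracle has a \emph{radial leading part} if $G_j(x)=a_j\|x\|^rx$ with all $a_j\ne0$.
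\end{definition}

An exact gradient is confining. An oracle with a radial leading part is confining if all $a_j>0$, and reversing otherwise.

\begin{example}[Quartic regression]
Let $g_B(x)=|B|^{-1}\sum_{i\in B}(\langle z_i,x\rangle-y_i)^3z_i+\lambda x$, where $\lambda\ge0$ and the covariates $z_i$ span $\R^d$. Here $r=2$. Put $T=\sum_{i\in B}(\langle z_i,x\rangle-y_i)^4$. Then $\langle x,g_B\rangle\ge cT-C$ and $\|g_B\|^2\le C(1+\|x\|^2)(1+T)$. The oracle is confining if the covariates of every batch span $\R^d$. Otherwise it is flat, with a ray orthogonal to the covariates of one batch. Thus the exponent drops from $2$ to $1$ whenever the batch size is below $d$.
\end{example}

\subsection{The localized chain}

In \eqref{eq:chain}, the $U_n$ and the standard Gaussian vectors $\xi_n$ are all independent. Let $Q$ be the kernel; $S=\infty$ gives untamed SGLD. Set
\[
\sigma=\sqrt{2\eta/\beta},\qquad h=\eta^{1-\alpha},\qquad \ell=\eta^{-1/r},\qquad R=S^{1/(r+1)} .
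\]
Thus $R$ is the activation radius, and $h=o(\sigma)$. Write $X_{n+1}=m_{U_{n+1}}(X_n)+\sigma\xi_{n+1}$. For $t=\|x\|\ge1$,
\begin{equation}\label{eq:k}
m_j(x)=x-k(t)\bigl(G_j(x/t)+O(1/t)\bigr),\qquad
k(t)=\frac{\eta t^{r+1}}{1+\eta^\alpha(t^{r+1}-S)_+},
\end{equation}
and $\eta/2\le k(t)\le\min\{\eta t^{r+1},\max(\eta S,h)\}$.

\begin{lemma}[Drift where the step is short]\label{lem:drift}
For every $b\ge1$ there are $\bar\rho,\bar R,c>0$ such that
\[
Q\|\cdot\|^b(x)\le\|x\|^b-c\eta\|x\|^{b-1}
\qquad\text{if }\|x\|\ge\bar R\text{ and }k(\|x\|)\le\bar\rho^{\,r}\|x\| .
\]
If $b\ge2$, the inequality holds for $\|x\|<\bar R$ with an additional term $C\eta$.
\end{lemma}

\begin{proof}
Put $t=\|x\|$ and expand $\|\cdot\|^b$ at $x$. For large $t$, the first-order term has mean at most $-ck(t)t^{b-1}$, by \eqref{eq:k}. The remainder has mean at most $C(k(t)^2+\eta)t^{b-2}$. Since $k(t)\ge\eta/2$, it is absorbed when $\bar\rho$ is small and $\bar R$ is large. For $b\ge2$, both terms are $O(\eta)$ on bounded sets.
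\end{proof}

If $S<\infty$, then $k$ is bounded and the lemma applies outside a ball. The transition density is continuous and positive. The chain is therefore positive Harris recurrent, and its unique invariant law $\pieta$ has all moments \cite{MeT}.

We say that $\pieta$ is \emph{consistent at order $q\ge0$} if $\pieta(H)\to\pi(H)$ as $\eta\downarrow0$ for every continuous $H$ with $|H(x)|\le C(1+\|x\|^q)$. The next lemma reduces consistency to a tail estimate.

\begin{lemma}[Reduction to the tail]\label{lem:bulk}
Fix $q\ge0$ and a sufficiently small $\rho>0$. If $\int_{\|x\|>\rho\ell}\|x\|^q\dd\pieta=o(\eta^2)$, then $\pieta$ is consistent at order $q$.
\end{lemma}

\begin{proof}
Let $B=\{\|x\|\le\rho\ell\}$ and $\cW=\|\cdot\|^{q+2}$. Invariance gives
\[
\int_B\cW\dd\pieta\le\int_BQ\cW\dd\pieta+(\rho\ell)^{q+2}\pieta(B^c).
\]
The last term is $o(\eta)$, because $\ell^2\le1/\eta$. Lemma~\ref{lem:drift} now yields $\int_B\|x\|^{q+1}\dd\pieta\le C$. Hence the laws are tight and $\|x\|^q$ is uniformly integrable.

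Let $f\in C_c^\infty(\R^d)$. Then $(Qf-f)/\eta\to\mathcal Lf:=-\langle\nabla F,\nabla f\rangle+\beta^{-1}\Delta f$ uniformly on $B$. On a fixed large ball this is Taylor's formula. On the rest of $B$ we have $\|m_j(x)\|\ge\|x\|/2$, and a Gaussian tail bound applies. Since $\pieta(B^c)=o(\eta)$, every weak limit $\mu$ satisfies $\mu(\mathcal Lf)=0$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, such a $\mu$ is invariant for the Langevin diffusion. This diffusion is nonexplosive and elliptic, so $\mu=\pi$.
\end{proof}

For the two-sided stationary chain, the \emph{rate} of an event is the probability that it occurs at time zero. We often use the following union bound. If, from every point of $A$, an event of rate $\Phi$ occurs by time $n$ with probability at least $p$, then
\begin{equation}\label{eq:count}
p\,\pieta(A)\le(n+1)\Phi .
\end{equation}
Let $T_B$ denote the first time $n\ge1$ with $X_n\in B$.

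\begin{lemma}[Passage rates]\label{lem:flux}
For disjoint sets $A,B$ of positive mass, let $\Phi(A,B)=\int_A\P_x(T_B<T_A)\,\pieta(\dd x)$. Let $\nu$ be the law of $X_0$, given that $X_0\in A$ and that the previous visit to $A\cup B$ was in $B$. Then
\[
\Phi(A,B)=\Phi(B,A),\qquad \pieta(A)\le\Phi(A,B)\,\E_\nu T_B\le1 .
\]
In particular, entries into a set and exits from it have the same rate.
\end{lemma}

\begin{proof}
Passages from $A$ to $B$ and from $B$ to $A$ alternate. By the ergodic theorem they have the same rate, which is also the probability of the event defining $\nu$. Consider the event that the latest visit to $A\cup B$ up to time zero was in $A$. Split it according to the last arrival in $A$ from $B$. The Markov property shows that its probability is $\Phi(A,B)\E_\nu T_B$.
\end{proof}

\section{Blow-Up Rates of the Untamed Chain}\label{sec:blowup}

In this section $S=\infty$. Let $\tau_L=\inf\{n:\|X_n\|>L\}$. Besides $\ell$ we use the smaller scale $\ell_0=\eta^{-1/(2r+2)}$, at which a gradient step and a Gaussian increment have the same size.

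Upper bounds will come from one observation. Suppose that $\cW\ge0$ and $\cW(x)\le A$, that $Q\cW\le\cW+A$ on the ball of radius $L$, and that $\cW\ge B$ outside it. Stopping at $n\wedge\tau_L$ gives
\begin{equation}\label{eq:barrier}
\P_x(\tau_L\le n)\le(n+1)A/B .
\end{equation}
When $A/B$ is small, this also gives $\E_x\tau_L\ge cB/A$.

\begin{theorem}[Three blow-up exponents]\label{thm:exponent}
Let the oracle be confining, flat or reversing. Fix $\rho,b>0$ and a compact set $\cK$, and let $\rho\ell\le L\le\exp(\eta^{-b})$. Then, for $x\in\cK$ and $n\ge1$,
\begin{equation}\label{eq:exponent}
\P_x(\tau_L\le1/\eta)\ge e^{-C/\eps},\qquad
\P_x(\tau_L\le n)\le(n+1)e^{-c/\eps}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may decrease $\rho$. Gaussian concentration for Lipschitz functions gives
\begin{equation}\label{eq:conc}
\E e^{\vartheta\|m+\sigma\xi\|}\le\exp\bigl(\vartheta\sqrt{\|m\|^2+d\sigma^2}+\vartheta^2\eta/\beta\bigr),\qquad\vartheta>0 .
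\end{equation}
Hence $\cW=e^{\vartheta\|\cdot\|}$ satisfies
\begin{equation}\label{eq:ratio}
\frac{Q\cW(x)}{\cW(x)}\le e^{\vartheta^2\eta/\beta}\sum_jp_je^{-\vartheta v_j},\qquad
v_j=\frac{2\eta\langle x,g_j(x)\rangle-\eta^2\|g_j(x)\|^2-d\sigma^2}{2\|x\|}.
\end{equation}
Consider an annulus $L'/2\le\|x\|\le L'$ with $\ell_0\le L'\le\rho\ell$, and put $v=\eta L'^{\,r+1}$. There $|v_j|\le Cv$ and $\sum_jp_jv_j\ge cv$. Let $\kappa>0$ be a small constant, and choose $L'$ and $\vartheta$ as follows.
\begin{itemize}
\item For a confining oracle, take $L'=\rho\ell$ and $\vartheta=\kappa v/\eta$. Every $v_j$ is at least $cv$. The ratio in \eqref{eq:ratio} is at most $\exp((\kappa^2/\beta-c\kappa)v^2/\eta)$.
\item For a flat oracle, take $L'=\rho\ell$ and $\vartheta=\kappa/\sqrt\eta$. Every $v_j$ is at least $-C\eta$, and $\vartheta\max_jv_j\to\infty$. The ratio is at most $e^{\kappa^2/\beta}(1-\min_jp_j+o(1))$.
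\item For a reversing oracle, take $L'=\ell_0$ and $\vartheta=\kappa/\sqrt\eta$. Then $\vartheta v=\kappa$, and the ratio is at most $\exp(C\kappa^2-c\kappa)$.
\end{itemize}
In each case $Q\cW\le\cW$ on the annulus, and $\vartheta L'$ is a constant multiple of $1/\eps$. For $\|x\|\le L'/2$ we have $\|m_j(x)\|\le0.6L'$, so \eqref{eq:conc} gives $Q\cW(x)\le e^{3\vartheta L'/4}$. Apply \eqref{eq:barrier} at radius $L'\le L$.

\emph{Lower bound, final stage.} At every large $x$ some batch has $\|g_j(x)\|\ge c\|x\|^{r+1}$. Suppose that this batch is drawn and $\|\xi\|\le1$. Then $u=\|x\|/\ell$ is replaced by at least $cu^{r+1}-u-1$. Fix $\rho_1\ge2$ so that this exceeds $u^2$ for $u\ge\rho_1$. From outside the ball of radius $\rho_1\ell$, the chain therefore passes $L$ in $O(\log(1/\eta))$ steps with probability at least $\eta^C$. It remains to leave that ball within $1/(2\eta)$ steps.

\emph{Confining case.} One Gaussian increment does so with probability at least $e^{-C\ell^2/\eta}=e^{-C/\eps}$.

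\emph{Flat case.} Join $x$ to the origin, and follow the flat ray to radius $\rho_1\ell+1$. Divide this path into $\lfloor1/(2\eps)\rfloor$ equal pieces. Since $1/\eps=\ell/\sqrt\eta\le1/\eta$, they have length $O(\sqrt\eta)$. Near the path, $\eta\|g_{j_0}\|\le C\sqrt\eta$. So at each step, with probability at least $c$, the batch $j_0$ is drawn and the chain lands within $\sqrt\eta$ of the next division point.

\emph{Reversing case.} While $\|x\|\le\ell_0$, the drift step is $O(\sqrt\eta)$. The radius then increases by $\sqrt\eta$ with probability at least $c$, and $\lceil1/\eps\rceil$ such steps suffice to reach $\ell_0$. Beyond $\ell_0$, require an outward batch and $\langle x,\xi\rangle\ge0$. This has probability at least $\min_jp_j/2$, and it increases the radius by at least $c\eta\|x\|^{r+1}$. Doubling a radius $t$ takes at most $1+C/(\eta t^r)$ such steps. Hence, for $M\ge1$, the passage from $M\ell_0$ to $\rho_1\ell$ takes at most
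\begin{equation}\label{eq:outward}
CM^{-r}/\eps+C\log(1/\eta)
\end{equation}
such steps, with $C$ independent of $M$. Take $M=1$.
\end{proof}

We now identify the constant. For a confining oracle, put $\Psi_j(u)=u-G_j(u)$ and
\[
V(u)=\inf\Bigl\{\frac\beta4\sum_{i<n}\|u_{i+1}-\Psi_{j_i}(u_i)\|^2:\ u_0=0,\ u_n=u\Bigr\}.
\]
The infimum is over $n\ge1$, the intermediate points and the batches $j_i$. For a reversing oracle, put
\[
V(y)=\inf\Bigl\{\int_0^T\Bigl(\mathrm{KL}(\mu_t\,\|\,p)+\frac\beta4\|v_t\|^2\Bigr)\dd t:\
\dot y_t=-\sum_j\mu_t(j)G_j(y_t)+v_t,\ y_0=0,\ y_T=y\Bigr\}.
\]
Here the infimum is over $T$ and over piecewise continuous probability vectors $\mu_t$ and vectors $v_t$. In both cases let
\begin{equation}\label{eq:I}
I=\liminf_{\|y\|\to\infty}V(y).
\end{equation}

\begin{theorem}[Exact blow-up constant]\label{thm:constant}
In the setting of Theorem~\ref{thm:exponent}, suppose that the oracle is
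\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item reversing; or
\item confining, with a radial leading part; or
\item confining, with $g_j(x)-G_j(x)=o(\|x\|^{1+r/2})$ at infinity.
\end{enumerate}
In cases \textup{(b)} and \textup{(c)} let $\rho\ge\rho_1$. Then $0<I<\infty$, and uniformly for $x\in\cK$,
\[
\eps\log\P_x(\tau_L\le1/\eta)\longrightarrow-I .
\]
In cases \textup{(a)} and \textup{(b)}, the upper bound in \eqref{eq:exponent} holds for all $n$ with $c=I-o(1)$.
\end{theorem}

\begin{proof}
Once the limit is known, Theorem~\ref{thm:exponent} gives $0<I<\infty$.

\emph{Case (a).} The chain $Y=X/\ell_0$ has increments $\eps(-G_U(Y)+o(1)+\sqrt{2/\beta}\,\xi)$, with an error that is uniform on bounded sets. Define
\[
\mathcal H(y,\vartheta)=\|\vartheta\|^2/\beta+\log\sum_jp_je^{-\langle\vartheta,G_j(y)\rangle}.
\]
If $W$ has bounded first and second derivatives, then $Qe^{W/\eps}/e^{W/\eps}\to e^{\mathcal H(y,\nabla W)}$ uniformly on bounded sets.

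The function $V$ is locally Lipschitz, since one can steer along a segment at unit speed. Using a constant control for a short time, and optimizing over it, shows that $\mathcal H(y,\nabla V)\le0$ wherever $V$ is differentiable. Let $I_M=\min_{\|y\|=M}V(y)$. Then $V\ge I_M$ outside the ball of radius $M$, and $I_M\uparrow I$.

Fix $M$ and a small $\kappa>0$. Let $W_0\ge0$ have bounded first and second derivatives and equal $c_0\|y\|^{r+2}$ on this ball. For small $c_0$ we have $\mathcal H(y,\nabla W_0)\le-c\|y\|^{2r+2}$ there. Let $W_1$ be a mollification of $\min(V,I_M)$, and put $W=(1-\kappa)W_1+\kappa W_0$. The function $\mathcal H$ is continuous, convex in $\vartheta$, and zero at $\vartheta=0$. For a fine enough mollification we therefore have
\[
\mathcal H(y,\nabla W)<0\ \text{ on }\kappa\le\|y\|\le M,\qquad
W\le C_M\kappa\ \text{ on }\|y\|\le\kappa,\qquad
W\ge I_M-C_M\kappa\ \text{ on }\|y\|\ge M .
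\]
Apply \eqref{eq:barrier} to $e^{W/\eps}$. Letting $\kappa\downarrow0$ and then $M\to\infty$ proves the upper bound.

For the lower bound, choose controls of cost at most $I+\kappa$ that reach radius $M+1$ at a time $T$. At step $n\le T/\eps$, draw the batch from $\mu_{n\eps}$ and shift $\xi$ by $\sqrt{\beta/2}\,v_{n\eps}$. Call the new law $\widetilde\P$. Its relative entropy is at most $(I+\kappa+o(1))/\eps$. By Doob's and Gronwall's inequalities, the event $E$ that $\|Y\|$ passes $M$ in these steps has $\widetilde\P(E)\to1$. Now use
\[
\log\P(E)\ge-\bigl(\mathrm{KL}(\widetilde\P\,\|\,\P)+\log2\bigr)/\widetilde\P(E).
\]
By \eqref{eq:outward}, continuing to radius $L$ costs a further factor $\eta^Ce^{-CM^{-r}/\eps}$. The total number of steps is $o(1/\eta)$. Let $M\to\infty$ and $\kappa\downarrow0$.

\emph{Cases (b) and (c).} In the variable $u=x/\ell$, one step is $u'=\Psi_U(u)+e+\sqrt{2\eps/\beta}\,\xi$, where $\|e\|\le C/\ell$ on bounded sets. For the lower bound, take a finite sequence of action at most $I+\kappa$ that ends beyond radius $2\rho_1$. Prescribe its batches and require the chain to stay in small balls around its points. This has probability at least $e^{-(I+2\kappa)/\eps}$. Finish with the final stage above.

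For the upper bound, note that $V$ does not increase along any map $\Psi_j$. Hence $V\ge I$ outside the ball of radius $\rho_1$. Also $V(u)\le\beta\|u\|^2/4$. The definition of $V$ and Young's inequality give
\begin{equation}\label{eq:Vstep}
(1-\kappa)\frac{V(u')-V(u)}{\eps}\le\Bigl(1-\frac\kappa2\Bigr)\frac{\|\xi\|^2}2+C_\kappa\frac{\|e\|^2}\eps .
\end{equation}
In case (c), $\|e\|^2=o(\eta)$ on the ball of radius $\rho_1$. For the chain stopped on leaving this ball, the mean of $e^{(1-\kappa)V/\eps}$ grows in $1/\eta$ steps by at most $\exp(C_\kappa/\eta+o(1/\eps))=e^{o(1/\eps)}$. Markov's inequality completes this case.

In case (b), let $t_*=(2/\max_ja_j)^{1/r}$ and fix $t<t_*$. On $\kappa\le\|u\|\le t$ we have $\|\Psi_j(u)\|\le\|u\|-c$ for all $j$. Put $W=(1-\kappa)V+\kappa'\|\cdot\|$. By \eqref{eq:Vstep}, on this annulus,
\[
Qe^{W/\eps}\le\exp\bigl((C_\kappa\kappa'^2-c\kappa'+o(1))/\eps\bigr)\,e^{W/\eps}.
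\]
Choose $\kappa'\le\kappa$ so small that the factor is below one and $C_\kappa\kappa'^2\le\kappa$. Then $Qe^{W/\eps}\le e^{C\kappa/\eps}$ on $\|u\|\le\kappa$, and \eqref{eq:barrier} gives the exponent $(1-\kappa)\inf_{\|u\|>t}V-C\kappa$. This infimum is at least $I-O(t_*-t)$. Indeed, the last point of a near-optimal sequence can be moved beyond radius $t_*$ at cost $O(t_*-t)$. From there the batch with the largest $a_j$ leads to infinity at no cost. Let $\kappa\downarrow0$ and $t\uparrow t_*$.
\end{proof}

\begin{remark}[An explicit constant]
For a reversing oracle with a radial leading part,
\[
I=\int_0^\infty\vartheta(t)\dd t,\qquad\text{where $\vartheta(t)>0$ solves}\quad
\frac{\vartheta^2}\beta+\log\sum_jp_je^{-a_j\vartheta t^{r+1}}=0 .
\]
Indeed, $W(y)=\int_0^{\|y\|}\vartheta$ satisfies $\mathcal H(y,\nabla W)=0$. It therefore grows no faster than the cost along any controlled path, and $W\le V$. Conversely, $V$ is radial, and $\mathcal H(y,\nabla V)\le0$ bounds its radial derivative by $\vartheta$.
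\end{remark}

\section{Optimal Activation and Safe Thresholds}\label{sec:safe}

The blow-up rate limits every possible stabilization, whether or not it uses a denominator.

\begin{theorem}[Smallest activation frequency]\label{thm:optimal}
Let the oracle be confining, flat or reversing.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item Consider any Markov kernels that agree with untamed SGLD outside sets $\mathcal A_\eta$. If they have invariant laws $\widehat\pi_\eta$ with bounded first moments, then $\widehat\pi_\eta(\mathcal A_\eta)\ge e^{-C/\eps}$.
\item For every $q\ge0$ there is $\rho>0$ such that \eqref{eq:chain} is consistent at order $q$ whenever $R\le\rho\ell$. If $R=\rho\ell$, then $\pieta(\|x\|>R)\le e^{-c/\eps}$.
\end{enumerate}
For a reversing oracle, both $c$ and $C$ can be taken to be $I+o(1)$.
\end{theorem}

\begin{proof}
For (i), choose a fixed ball of $\widehat\pi_\eta$-mass at least $1/2$, and let $L=\exp(\eta^{-\gamma-1})$. The chain is untamed until it meets $\mathcal A_\eta$. Theorem~\ref{thm:exponent} and the union bound \eqref{eq:count} give
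\[
\tfrac12e^{-C/\eps}\le(1+1/\eta)\bigl(\widehat\pi_\eta(\mathcal A_\eta)+\widehat\pi_\eta(\|x\|>L)\bigr).
\]
The last probability is $O(1/L)$, which proves (i).

For (ii), the bounds after \eqref{eq:k} show that $k(t)\le\rho^rt$ for all $t\ge1$. For small $\rho$, Lemma~\ref{lem:drift} bounds the stationary moment of order $q+2r+1$ uniformly in $\eta$. The tail in Lemma~\ref{lem:bulk} is then $O(\ell^{-2r-1})=o(\eta^2)$.

Now let $R=\rho\ell$, $A=\{\|x\|>R\}$, and let $\cK$ be a large fixed ball. Lemma~\ref{lem:flux} and Theorem~\ref{thm:exponent} give $\Phi(\cK,A)\le Ce^{-c/\eps}$. Lemma~\ref{lem:drift} with $b=1$ gives $\E_xT_\cK\le C\|x\|/\eta$ on $A$. An entry into $A$ lands beyond $3R$ only if $\sigma\|\xi\|>R$. A second use of Lemma~\ref{lem:flux} yields
\[
\pieta(A)\le C\eta^{-1}\bigl(3R\,\Phi(\cK,A)+e^{-c\ell^2/\eta}\bigr),
\]
which proves (ii). For a reversing oracle, use Theorem~\ref{thm:constant} in both parts and note that $\eps\ell^2/\eta\to\infty$.
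\end{proof}

Under Assumption~\ref{ass:oracle} alone, the safe range cannot be extended beyond order $\ell$.

\begin{proposition}[Collapse under transverse oracle noise]\label{prop:transverse}
Let $d=2$, let $J$ be the rotation by a right angle, and let $g_\pm(x)=\|x\|^r(x\pm Jx)$ be equally likely. There is $\rho<\infty$ such that, if $R\ge\rho\ell$, then $\pieta(\cK)\to0$ for every compact $\cK$.
\end{proposition}

\begin{proof}
With $t=\|x\|$ and $\phi=k(t)/t$, we have $\|m_\pm(x)\|^2=((1-\phi)^2+\phi^2)t^2$. This is always at least $t^2/2$, and it is at least $5t^2$ if $\phi\ge2$. For large $\rho$, it follows that $\|m_\pm(x)\|\ge R/\sqrt2$ on $A=\{\|x\|\ge R/2\}$. Exits from $A$ thus have rate at most $e^{-cR^2/\eta}$. From $A^c$, one large Gaussian increment and $O(\log R)$ doublings lead into $A$ with probability at least $R^{-C}e^{-C\ell^2/\eta}$. These constants do not depend on $\rho$. By \eqref{eq:count}, $\pieta(A^c)\le R^Ce^{(C\ell^2-cR^2)/\eta}\to0$.
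\end{proof}

\section{Return Through the Threshold Layer}\label{sec:layer}

When the leading part is radial, a partly damped step can land near the origin. We now compute how often this happens. In this section and the next, $G_j(x)=a_j\|x\|^rx$ with all $a_j\ne0$, and
\begin{equation}\label{eq:late}
\eta R^2\to\infty,\qquad \eps\log S\to s\in[0,\infty).
\end{equation}
The first condition is automatic if $s>0$. It implies $R/\ell\to\infty$.

We write $A\lessapprox B$ if $A\le e^{o(1/\eps)}B$, uniformly in the points and sets involved. Powers of $\eta$, factors $R^{o(1)}$ and factors $e^{C/\sigma}$ are absorbed by this notation, because $\gamma>1/2$. The symbol $\negl$ denotes a \emph{negligible} quantity, one that is $O(e^{-C/\eps})$ for every $C$. Since $\ell^2/\eta\ge1/\eps$, a Gaussian increment of length $cR$ has negligible probability.

\subsection{Geometry of the layer}

Put $R_0=(S-\eta^{-\alpha})^{1/(r+1)}$, so that $0<R-R_0=o(h)$. For a radius $t>R$, write $\delta=t-R_0$. Then
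\[
k(t)=\frac h{1-(R_0/t)^{r+1}}\asymp\frac{ht}\delta .
\]
With $w^2=hR_0/(r+1)$, we have for $\delta\le R$
\begin{equation}\label{eq:boole}
k(t)=\frac{w^2}\delta\bigl(1+O(\delta/R)\bigr),\qquad
k'(t)=-\frac{w^2}{\delta^2}\bigl(1+O(\delta/R)\bigr).
\end{equation}
Thus $w$ is the distance from the threshold at which one step can cross it. Define
\[
\Lambda=\{R/2\le\|x\|\le R\},\qquad
\Gamma=\{R<\|x\|\le R+C_1h\},\qquad
\cB=\{\|x\|\le R+C_1h\}.
\]
We call $\Lambda$ the launch set and $\Gamma$ the gate. We identify a radial set $A$ with its set of radii, and write $|A|$ for the length of that set.

Outside $\cB$ we have $k(t)/t\le C/C_1$. Fix $C_1$ so large that Lemma~\ref{lem:drift} applies there for the exponents in use, and that $\|m_j(x)\|\ge3R/4$ there. A step from $\Lambda$ is untamed. Except with negligible probability, it ends at a radius in
\begin{equation}\label{eq:launch}
[2c_0\eta S,\,S],\qquad\text{where }c_0>0\text{ is fixed and }c_0\eta S\ge2R .
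\end{equation}

Let $\psi_j(t)=t-a_jk(t)$. By \eqref{eq:k},
\begin{equation}\label{eq:radial}
\|m_j(x)\|=|\psi_j(t)|+O(k(t)/t),\qquad t=\|x\|,
\end{equation}
and the error is $O(1+|\psi_j(t)|/R)$ for $t>R$. If $a_j>0$, then $\psi_j$ is increasing on $(R,\infty)$. Across the gate it passes from below $-R/2$ to above $R/2$. Where $|\psi_j|\le R/2$ we have $\delta\asymp h$, and so $\psi_j'\asymp R/h$. Hence the window
\begin{equation}\label{eq:window}
W_j(L)=\{t>R:|\psi_j(t)|\le L\}\subset\Gamma
\qquad\text{has length }\asymp Lh/R\quad\text{for }1\le L\le R/2 .
\end{equation}

We also need the density $\mathsf f(t\mid\mu)$ of $\|m+\sigma\xi\|$, where $\mu=\|m\|$. It is a noncentral chi density, bounded by $C/\sigma$. The Bessel asymptotic $I_\nu(z)=e^z(2\pi z)^{-1/2}(1+O(1/z))$ gives, for $t,\mu\ge R/2$,
\begin{equation}\label{eq:chi}
\mathsf f(t\mid\mu)=\frac1\sigma\,\varphi\Bigl(\frac{t-\mu}\sigma\Bigr)\Bigl(\frac t\mu\Bigr)^{(d-1)/2}\bigl(1+O(\sigma^2/R^2)\bigr),
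\end{equation}
where $\varphi$ is the standard normal density.

\begin{lemma}[One-step comparison]\label{lem:compare}
For all $x\in\R^d$ and all radial sets $A\subset\Gamma$,
\[
Q(x,A)\lessapprox|A|\,Q(x,\Lambda)+\negl .
\]
\end{lemma}

\begin{proof}
Condition on the batch and put $\mu=\|m_j(x)\|$. Let $M_\eta\to\infty$ sufficiently slowly. If $|\mu-R|>M_\eta\sigma/\sqrt\eps$, then landing in $\Gamma$ has negligible probability. Otherwise $|\mu-R|=o(R)$, and by \eqref{eq:chi} the density varies on $[R-h,R+C_1h]$ by a factor at most $\exp(CM_\eta/\sqrt\eps)$. Compare $A$ with $[R-h,R]\subset\Lambda$.
\end{proof}

\subsection{The entrance law}

The lemma gives an upper bound of order $1/R$ for hitting a window before the next launch. There is a further factor $R^{-1/2}$, because the last steps of a descent have length about $w$ and usually jump over the gate. A single Gaussian increment is far too small to smooth the landing point on that scale. We therefore follow the occupation density through the whole descent.

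\begin{proposition}[Entrance into the gate]\label{prop:entrance}
Let $2R\le\|x\|\le S$ and $\zeta=T_\cB$. For radial sets $A\subset\Gamma$,
\begin{equation}\label{eq:entlower}
\P_x(X_\zeta\in A)\gtrapprox|A|R^{-1/2}.
\end{equation}
If all $a_j>0$, then also
\begin{equation}\label{eq:entupper}
\P_x(X_\zeta\in A)\lessapprox|A|R^{-1/2}+R^{-2},\qquad
\P_x(X_\zeta\notin\Lambda)\lessapprox R^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Put $Z=(\log R)^{3/4}$. Then $\sigma Z=o(w)$, $h=o(w)$ and $w=o(R)$. Lemma~\ref{lem:drift} gives $\E_x\zeta\le C\|x\|/\eta\le R^C$. Consequently
\begin{equation}\label{eq:noise}
\P_x(\|\xi_n\|>Z/2\text{ for some }n\le\zeta)\le R^{-2}.
\end{equation}
Define the occupation density by $\sG(t)\dd t=\E_x\sum_{n=1}^\zeta\mathbf 1\{\|X_n\|\in\dd t\}$. It is bounded, continuous and positive. On $\Gamma$ it is the density of $\|X_\zeta\|$.

\emph{Step 1: the radial kernel.} Set
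\[
\omega_1(t)=\frac{w^2}{\delta^2},\qquad \omega_2(t)=\frac{w^2}{\sigma R\delta}.
\]
For $cw\le\delta\le R$ we have $\omega_2\le C(\eta^{-\alpha}/R)^{1/2}=o(1)$ and $\sigma/R\le C\omega_2$. The error in \eqref{eq:radial} is $O(\sigma\omega_2)$. By \eqref{eq:chi}, from any point of radius $t$ and with batch $j$, the next radius has density
\begin{equation}\label{eq:kernel}
\sigma^{-1}\varphi(z)\exp\bigl(O(\omega_2(t)(1+|z|))\bigr)
\quad\text{at }t'=\psi_j(t)+\sigma z,\quad|z|\le Z .
\end{equation}
This is uniform in the direction of the starting point, so the radius need not be a Markov process.

Fix a large $M$, and let $t'$ satisfy $Mw\le\delta'\le R/M$, where $\delta'=t'-R_0$. For $|z|\le Z$, the equation $\psi_j(t)=t'-\sigma z$ has a unique solution $t_j(z)$ with $\delta\in[\delta'/2,2\delta']$. By \eqref{eq:boole}, with $\omega_i=\omega_i(t')$,
\begin{equation}\label{eq:preimage}
\frac{t_j(z)-t'}{\delta'}=a_j\omega_1(1+O(1/M))-\frac{\sigma z}{\delta'},\qquad
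\psi_j'(t_j(z))=1+a_j\omega_1(1+O(1/M)).
\end{equation}
Let $\overline{\mathcal T}$ and $\underline{\mathcal T}$ be the positive operators given, with the upper and lower sign respectively, by
\[
f\longmapsto\sum_jp_j\int_{-Z}^Z\varphi(z)\,e^{\pm C\omega_2(1+|z|)}\,\frac{f(t_j(z))}{\psi_j'(t_j(z))}\dd z .
\]
Decomposing a visit according to the previous position, \eqref{eq:kernel} gives $\sG(t')\ge\underline{\mathcal T}\sG(t')$.

\emph{Step 2: comparison functions.} Fix $\kappa\in(0,1)$ and $b>0$, and put
\[
f_\pm(t)=\delta^{1\pm\kappa}\exp\Bigl(\pm\frac{b\delta}{\sigma R}\Bigr),\qquad \bar a=\sum_jp_ja_j>0 .
\]
Insert \eqref{eq:preimage} into either operator $\mathcal T$. The Jacobian cancels the first power of $\delta$, and the terms linear in $z$ integrate to zero. The quadratic terms are controlled by
\[
\sigma^2/\delta'^2=o(\omega_1),\qquad R^{-2}=o(\omega_2),\qquad \omega_1\le M^{-2},\qquad\omega_2=o(1).
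\]
The omitted Gaussian mass is $o(\omega_1)$, since $\omega_1\ge R^{-4}$. We obtain
\[
\frac{\mathcal Tf_\pm}{f_\pm}=1\pm\bar a(\kappa\omega_1+b\omega_2)+O\Bigl(\omega_2+\frac{\omega_1+b\omega_2}M\Bigr).
\]
For small $\eta$ the implied constant does not depend on $b$ or $M$. Choose $b$ large and then $M$ large. For both operators,
\begin{equation}\label{eq:subsuper}
\mathcal Tf_+\ge(1+c\omega_1)f_+,\qquad \mathcal Tf_-\le(1-c\omega_1)f_-
\qquad\text{on }Mw\le\delta\le R/M .
\end{equation}

\emph{Step 3: lower bound.} Let $\Sigma=\{R/M\le\delta\le R/M+2\sigma Z\}$. For $\delta\ge R/(2M)$ the drift step is $O(Mh)=o(\sigma)$. By \eqref{eq:noise}, the descent visits $\Sigma$ with probability at least $1/2$. From there, $O(Z)$ radial moves of order $\sigma$, each of probability at least $c$, bring it within $2\sigma$ of any prescribed radius in $\Sigma$. One more step shows that $\sG\ge e^{-CZ}\gtrapprox1$ on $\Sigma$.

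Let $f=(f_+-c_\eta f_-)_+$, with $c_\eta$ chosen so that $f>0$ exactly when $\delta>Mw$. By \eqref{eq:subsuper}, $\underline{\mathcal T}f>f$ on $Mw<\delta\le R/M$. The ratio $\sG/f$ attains a positive minimum $\lambda$ on $Mw<\delta\le R/M+2\sigma Z$. All the preimages $t_j(z)$ lie below the upper end of this interval. A minimizer with $\delta\le R/M$ would therefore satisfy
\[
\sG\ge\underline{\mathcal T}\sG\ge\lambda\,\underline{\mathcal T}f>\lambda f,
\]
which is impossible. So the minimum is attained in $\Sigma$, and $\lambda\gtrapprox R^{-1-\kappa}$. It follows that
\begin{equation}\label{eq:Glower}
\sG\gtrapprox(w/R)^{1+\kappa}\gtrapprox R^{-(1+\kappa)/2}\qquad\text{on }2Mw\le\delta\le4Mw .
\end{equation}

It remains to pass from this interval to the gate. Fix $j$ with $a_j>0$, and let $t'>R$ have $\delta'\le2Mw$. By \eqref{eq:boole}, for $|z|\le Z$ the solution of $\psi_j(t)=t'-\sigma z$ satisfies
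\begin{equation}\label{eq:laststeps}
\delta=\tfrac12\Bigl(\delta'+\sqrt{\delta'^2+4a_jw^2}\Bigr)+o(w)\in[\delta'+c_Mw,\,4Mw],\qquad 1\le\psi_j'(t)\le C .
\end{equation}
By \eqref{eq:kernel}, $\sG(t')$ is at least a constant times the infimum of $\sG$ on the interval in \eqref{eq:laststeps}. A bounded number of iterations extends \eqref{eq:Glower} to $\Gamma$. Since $\kappa$ is arbitrary and $\log R=O(1/\eps)$, this proves \eqref{eq:entlower}.

\emph{Step 4: upper bound.} Assume that all $a_j>0$. Kill the chain at the first step with $\|\xi\|>Z/2$, and let $\widetilde\sG$ be its occupation density. By \eqref{eq:noise}, the discarded paths have probability at most $R^{-2}$.

For this chain, a step from outside $\cB$ with $\delta\le cw$ ends below radius $R$, if $c$ is small. Every other step with $\delta\le R$ has $|z|\le Z$ in \eqref{eq:kernel}. Each $\psi_j$ is increasing, so the preimages found above are the only ones. Hence $\widetilde\sG\le\overline{\mathcal T}\widetilde\sG$ on $Mw\le\delta\le R/M$. These preimages also satisfy $\delta\ge Mw$, because near the lower end $a_jk(t)\gg\sigma Z$.

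After the chain first enters $\{\|x\|\le2R\}$, its expected remaining time is at most $CR/\eta$. By the pigeonhole principle, some interval of length $6\sigma Z$ in $R/(2M)\le\delta\le R/M$ has expected occupation at most $CM\sigma Z/\eta$. Let $\Sigma'$ be its middle third. Every arrival in $\Sigma'$ comes from this interval, and the one-step density is at most $C/\sigma$. Thus $\widetilde\sG\lessapprox1$ on $\Sigma'$.

Consider the supremum of $\widetilde\sG/f_-$ between $\delta=Mw$ and the upper end of $\Sigma'$. By \eqref{eq:subsuper}, the supremum over the part below $\Sigma'$ is at most $1-cR^{-4}$ times the whole. The whole supremum therefore equals the one on $\Sigma'$. This gives $\widetilde\sG\lessapprox R^{-(1-\kappa)/2}$ on $2Mw\le\delta\le4Mw$.

Now \eqref{eq:laststeps} holds for every $j$. So $\widetilde\sG(t')$ is at most a constant times the supremum of $\widetilde\sG$ on the interval in \eqref{eq:laststeps}. A bounded number of iterations extends the estimate to $\Gamma$. Letting $\kappa\downarrow0$ proves the first bound in \eqref{eq:entupper}. The second follows because the surviving paths enter $\cB$ through $\Lambda\cup\Gamma$.
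\end{proof}

\section{The Phase Transition of the Invariant Measure}\label{sec:main}

We can now compare the two rates. The spurious cycle is entered at rate $e^{-I/\eps}$. In the confining case it is repeated about $R^{3/2}$ times, and each repetition takes about $S$ steps at radius about $S$, up to powers of $\eta$. The total duration is therefore $S^\chi$, where
\[
\chi=1+\frac3{2(r+1)} .
\]

\begin{theorem}[Sharp threshold for the local hard envelope]\label{thm:main}
Let the oracle have a radial leading part, let $I$ be given by \eqref{eq:I}, and let the thresholds satisfy \eqref{eq:late}. Fix $q\ge0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item If $(q+\chi)s<I$, then $\pieta$ is consistent at order $q$.
\item Suppose that the oracle is confining. If $\chi s>I$, then $\pieta(\cK)\to0$ for every compact $\cK$. If $q>0$ and $(q+\chi)s>I$, then $\int\|x\|^q\dd\pieta\to\infty$.
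\item If the oracle is reversing, the conclusions of \textup{(ii)} hold with $\chi$ replaced by $\chi_0=1+1/(r+1)$.
\end{enumerate}
In both cases, all polynomial observables converge if and only if $s=0$.
\end{theorem}

\begin{proof}
Let $\cK$ be a large fixed ball, and let $\lambda_\eta=\pieta(\Lambda)$ be the launch rate. Enlarge $\rho_1$ so that $\|m_j(x)\|\ge3\|x\|$ for every $j$ on $\mathcal N=\{\rho_1\ell<\|x\|\le R\}$. Fix $\rho>0$ small enough for Lemma~\ref{lem:bulk} and for Lemma~\ref{lem:drift} with $b=1$. Steps 1--3 prove (i), and Steps 4--5 prove (ii) and (iii).

\emph{Step 1: the launch rate.} Choose $j$ with $a_j>0$. From the window $W_j(1)$, the next step lands in $\cK$ with probability at least $p_j/2$, by \eqref{eq:radial}. Combining \eqref{eq:launch}, \eqref{eq:window} and \eqref{eq:entlower}, we get $\P_x(T_\cK<T_\Lambda)\gtrapprox R^{-3/2}$ on $\Lambda$. To reach $\Lambda$ from $\cK$, the untamed chain must pass radius $\rho_1\ell$. Lemma~\ref{lem:flux} and Theorem~\ref{thm:constant} therefore give
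\begin{equation}\label{eq:lambdaupper}
\lambda_\eta R^{-3/2}\lessapprox\Phi(\Lambda,\cK)=\Phi(\cK,\Lambda)\lessapprox e^{-I/\eps}.
\end{equation}

\emph{Step 2: the mass near the cycle.} Integrating Lemma~\ref{lem:compare} gives $\pieta(\Gamma)\lessapprox\lambda_\eta+\negl$. Up to a negligible event, an entry into the ball of radius $R$ starts in $\Gamma$ or ends in $\Lambda$. From $\mathcal N$, the chain exits this ball within $C\log R$ steps with probability at least $1/2$. Exits and entries have equal rates, so \eqref{eq:count} yields
\begin{equation}\label{eq:Nmass}
\pieta(\mathcal N\cup\Gamma)\lessapprox\lambda_\eta+\negl .
\end{equation}

Next let $\mathcal M=\{\rho\ell<\|x\|\le\rho_1\ell\}$. We claim that from $\mathcal M$ the chain reaches $\mathcal N\cup\cK$ within $C\ell/\eta$ steps with probability $\gtrapprox1$. In the reversing case, a bounded run of outward batches with $\|\xi\|\le1$ leads to $\mathcal N$.

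In the confining case, use the batch with the largest $a_j$. Let $t_*$ be as in Theorem~\ref{thm:constant}, and fix $\kappa>0$. If $\|x\|/\ell\ge t_*+\kappa$, a bounded run of this batch leads to $\mathcal N$. If $\|x\|/\ell\le t_*-\kappa$, such a run leads to $\|x\|\le\rho\ell/2$. From there, Lemma~\ref{lem:drift} with $b=1$ and optional stopping show that $\cK$ is reached within $C\ell/\eta$ steps with probability at least $1/4$. Between these two ranges, a Gaussian increment of probability at least $e^{-C\kappa^2/\eps}$ reduces to the first. Since $\kappa$ is arbitrary, the claim follows.

Passages from $\{\|x\|>\rho\ell\}$ to $\cK$ have rate at most $e^{-c/\eps}$, by Lemma~\ref{lem:flux} and Theorem~\ref{thm:exponent}. Hence \eqref{eq:count} gives
\begin{equation}\label{eq:Mmass}
\pieta(\mathcal M)\lessapprox\lambda_\eta+e^{-c/\eps}.
\end{equation}

\emph{Step 3: the far-field moment.} Let $\cW=\|\cdot\|^{q+1}\mathbf 1_{\cB^c}$. Invariance and Lemma~\ref{lem:drift} give
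\[
c\eta\int_{\cB^c}\|x\|^q\dd\pieta\le\int_\cB Q\cW\dd\pieta .
\]
The integrand on the right is negligible for $\|x\|\le\rho_1\ell$, and at most $CS^{q+1}$ on $\mathcal N\cup\Gamma$. With \eqref{eq:lambdaupper}--\eqref{eq:Mmass}, we obtain
\[
\int_{\|x\|>\rho\ell}\|x\|^q\dd\pieta
\lessapprox\lambda_\eta S^{q+1}+e^{-c/\eps}
\lessapprox S^{q+\chi}e^{-I/\eps}+e^{-c/\eps}.
\]
If $(q+\chi)s<I$, this is $o(\eta^2)$. Lemma~\ref{lem:bulk} proves (i).

\emph{Step 4: returns must use a window.} Fix a large $\rho_2\ge\rho_1$, and let $W$ be the union of the windows $W_j(3\rho_2\ell)$ over all $j$ with $a_j>0$. By \eqref{eq:window}, $|W|\lessapprox1/R$. If $\|x\|>\rho_2\ell$ and $x\notin W$, then $\|m_j(x)\|\ge2\rho_2\ell$ for all $j$. This holds on $\mathcal N$ by the choice of $\rho_1$, on $\Gamma$ by \eqref{eq:radial}, and outside $\cB$ by the choice of $C_1$.

Entries into the ball of radius $\rho_2\ell$ thus have rate at most $\pieta(W)+Ce^{-c\rho_2^2/\eps}$. Exits have rate $\gtrapprox\pieta(\cK)e^{-I/\eps}$, by Theorem~\ref{thm:constant} and \eqref{eq:count}. Taking $c\rho_2^2>I+1$ gives
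\begin{equation}\label{eq:Kupper}
\pieta(\cK)\lessapprox e^{I/\eps}\pieta(W)+e^{-1/\eps}.
\end{equation}

Lemma~\ref{lem:compare} always gives $\pieta(W)\lessapprox\lambda_\eta/R+\negl$. In the confining case we improve this with Kac's formula
\begin{equation}\label{eq:kac}
\pieta(A)=\int_\Lambda\E_x\sum_{n=1}^{T_\Lambda}\mathbf 1_A(X_n)\,\pieta(\dd x).
\end{equation}
Start in $\Lambda$ and let $\zeta=T_\cB\le T_\Lambda$. There is no visit to $W$ before $\zeta$. By \eqref{eq:launch} and \eqref{eq:entupper},
\[
\P_x(X_\zeta\in W)\lessapprox R^{-3/2},\qquad \P_x(\zeta<T_\Lambda)\lessapprox R^{-1/2}.
\]
The event $\{\zeta<n\le T_\Lambda\}$ is determined by time $n-1$. Lemma~\ref{lem:compare} therefore bounds the later visits by
\[
\sum_n\P_x(\zeta<n\le T_\Lambda,\ X_n\in W)\lessapprox R^{-1}\P_x(\zeta<T_\Lambda)+\negl\,\E_xT_\Lambda .
\]
Since $\int_\Lambda\E_xT_\Lambda\dd\pieta=1$, we conclude that $\pieta(W)\lessapprox\lambda_\eta R^{-3/2}+\negl$.

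\emph{Step 5: each launch is long.} After a launch, the radius is at least $2c_0\eta S$ except with negligible probability. Beyond $c_0\eta S$ the drift step is $O(h)$. During the next $\lceil\eta S\rceil$ steps, the accumulated drift up to the first return to that radius is $o(\eta S)$. By Doob's inequality, the partial sums of the Gaussian increments are $o(\eta S)$ in probability. Hence \eqref{eq:kac} gives $\pieta(\|x\|\ge c_0\eta S)\gtrapprox\lambda_\eta S$.

Combine this with Step 4 and Markov's inequality. In the confining case,
\[
\pieta(\cK)\lessapprox e^{I/\eps}S^{-q-\chi}\int\|x\|^q\dd\pieta+e^{-1/\eps}.
\]
In the reversing case the same holds with $\chi_0$. Taking $q=0$ proves the escape of mass. For $q>0$ above the stated threshold, moments that were bounded along a subsequence would force $\pieta(\cK)\to0$ for every $\cK$. This contradicts the tightness implied by the same bound. Thus (ii) and (iii) hold. The last assertion follows by varying $q$.
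\end{proof}

The transition does not depend on the taming exponent $\alpha$ or on the lower-order part of the objective. It does depend on the oracle. For a quartic target, exact gradients allow $\log S$ up to order $\eta^{-2}$, and a reversing oracle only up to order $\eta^{-2/3}$. A deterministic envelope keeps oracle noise out of the conditional mean, but that noise still decides how far the taming can be localized.

\section{Discussion}\label{sec:discussion}

Stretched-exponential thresholds are reached with ordinary parameter values. The stress test of \cite{ZC} uses $F(x)=\|x\|^p/p$, $\beta=1$, $\eta=0.015$ and $S=1000$, and its observable has order $q=p=r+2$. A single jump from the origin to $t_*$ shows that $I\le2^{2/r}/4$. For the three exponents at which the hard rule fails there, this gives the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $p=10$ & $p=12$ & $p=14$\\
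\midrule
$\eta^\gamma\log S$ & $0.036$ & $0.045$ & $0.051$\\
Upper bound on $I/(p+\chi)$ & $0.027$ & $0.022$ & $0.019$\\
\bottomrule
\end{tabular}
\end{center}
All three lie on the divergent side. This is only an illustration, since the theorem is asymptotic and the oracle in that test has additive Gaussian noise.

Some questions about blow-up remain. The three oracle types are not exhaustive, and we have not identified the constant for flat oracles or for every confining oracle. The reversing upper bound and the confining lower bound in Theorem~\ref{thm:exponent} use only Assumption~\ref{ass:oracle}. Every oracle therefore lies between those two exponents. The dependence of the constants on the dimension is not tracked.

The phase transition also has limits of scope. Theorem~\ref{thm:main} concerns the hard envelope with a gradient-scale indicator. It does not cover the critical equality, or activation radii between a small multiple of $\eta^{-1/r}$ and order $\eta^{-1/2}$. For reversing oracles it leaves a gap between $\chi_0$ and $\chi$, because an outward batch folds the layer map and Step 4 of Proposition~\ref{prop:entrance} no longer applies. Proposition~\ref{prop:transverse} shows that some structural condition is needed. It would be useful to know which non-radial gradient oracles still have a return window.

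\end{document}
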